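\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\En{{\mathcal E}}
\def\Ham{{\mathcal H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title[Strong solutions for scalar diffusions]{On strong solutions for scalar diffusions with uniformly positive volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a necessary and sufficient condition for the scalar equation $dX=\mu(X)dt+\sigma(X)dW$ to have a strong solution, assuming only that the coefficients are bounded and measurable and that $\inf\sigma>0$. The condition is that the diagonal has zero capacity for an energy determined by $\sigma$. It implies that the Yamada--Watanabe integral test remains valid for such coefficients when the modulus of continuity is measured in $L^2$. Conversely, every modulus failing the test admits a uniformly positive counterexample. As an application we consider scalar exit-time control problems with Lipschitz data and positive volatility. For almost every value of three reward parameters, all optimal Markov policies are strong. For exceptional values the weak formulation can be essential, even with smooth data.
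\end{abstract}

\maketitle

\section{Introduction}

A Markov policy is implemented by solving a stochastic differential equation, and it belongs to the strong formulation of a control problem only if the solution is a function of the driving noise. Jacka and Mijatovi\'c~\cite{JM} develop the policy improvement algorithm in the weak formulation. They justify this choice with problems whose optimal policy leads to Tanaka's equation (see~\cite{CR} for a planar example). The obstruction in~\cite{JM} is the sign of the volatility, and it disappears when the sign is absorbed into the Brownian motion. This leaves the question of which \emph{positive} volatilities require the weak formulation. A policy is an arg\,max, so no regularity can be assumed. We are thus led to a classical problem: for which Borel functions $\sigma$, lying between two positive constants, does
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$$
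have a strong solution?

Several sufficient conditions are known. Yamada and Watanabe~\cite{YW} require a modulus of continuity $\omega$ with $\int_{0+}\omega(h)^{-2}dh=\infty$, and Perkins~\cite{Perkins} allows an integrable weight in this condition. Nakao~\cite{Nakao} requires bounded variation and Le Gall~\cite{LeGall} bounded quadratic variation. Champagnat and Jabin~\cite{CJ} use conditions of $H^{1/2}$ type. In the other direction, Barlow~\cite{Barlow} constructed uniformly positive coefficients, H\"older continuous of any given order below $1/2$, for which there is no strong solution. The Wiener chaos expansion of Veretennikov and Krylov~\cite{VK} gives an exact criterion (see also~\cite{LJR}), but it is expressed through arbitrarily long iterated integrals of the transition semigroup. To our knowledge, no characterisation directly in terms of $\sigma$ was available.

The aim of this paper is three-fold.
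\begin{enumerate}[label=(\arabic*)]
\item We prove such a characterisation: a strong solution exists if and only if a certain capacity of the diagonal vanishes (see Theorem~\ref{thm:1} below). A bounded drift plays no role.
\item We derive explicit tests. The Yamada--Watanabe condition need only hold for the $L^2$ modulus of continuity of $\sigma$ (see Theorem~\ref{thm:2}). For our class of equations this contains the sufficient conditions above, and it covers bang-bang policies with infinitely many switching points. Under a scaling condition on the oscillations of $\sigma$, an ordinary weighted capacity decides the question. It follows that the integral test is sharp for every modulus (see Theorem~\ref{thm:3}).
\item We show that, in scalar exit-time problems with Lipschitz data and positive volatility, the weak formulation is needed only for a null set of reward parameters, and that this set can be non-empty (see Theorem~\ref{thm:4}).
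\end{enumerate}
We do not treat coefficients that vanish, change sign or depend on time.

The proof uses several known ideas. Strong solvability is detected by driving two solutions with correlated Brownian motions, as in~\cite{LJR,Tsirelson}. In dimension one, lowering the correlation can only separate the solutions; this is the optimality of the synchronous coupling~\cite{BT,BKR}, which we obtain from a form of Siegmund's duality~\cite{Siegmund}. Second derivatives are controlled by the Hessian determinant, as in the classical theory of planar elliptic equations~\cite{Talenti}. The energy was suggested by Dirichlet principles for non-reversible processes, see e.g.~\cite{GL}. The key new step is to let the correlation depend on the state and to fit it, point by point, to a given test field.

Section~\ref{sec:setting} describes the setting. Section~\ref{sec:results} defines the capacity and states the main results. Section~\ref{sec:control} contains the application to control. All proofs are in Section~\ref{sec:proofs}.

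\section{The problem: setting and notation}
\label{sec:setting}

\subsection{Setting}
Let $I:=(0,1)$. The following assumption is in force throughout.
\begin{description}
\item[(As1)] $\sigma,\mu:I\to\R$ are Borel, with $\Lambda^{-1}\le\sigma\le\Lambda$ and $|\mu|\le\Lambda$ for some constant $\Lambda\geq1$.
\end{description}
For $x\in I$ consider
\begin{equation}\label{eq:sde}
X_t=x+\int_0^{t\wedge\tau}\mu(X_s)ds+\int_0^{t\wedge\tau}\sigma(X_s)dW_s,
\end{equation}
where $W$ is a real Brownian motion on some filtered probability space and $\tau$ is the exit time of $X$ from $I$. A weak solution exists and the law of $X$ is unique~\cite[Sec.~5.5]{KS}. The law of $(X,W)$ is also unique, because $W$ is a functional of $X$ up to time $\tau$ and has independent Brownian increments afterwards.

We say that~\eqref{eq:sde} is \emph{strong from $x$} if $X$ is adapted to the augmented filtration of $W$. By uniqueness of the joint law and the Yamada--Watanabe theorem~\cite[Sec.~5.3.D]{KS}, this is equivalent to pathwise uniqueness from $x$. We call~\eqref{eq:sde} \emph{strong} if it is strong from every $x\in I$.

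\begin{remark}
An affine change of variable reduces any bounded interval to $I$. For an equation on $\R$ with $\sigma>0$ and with $\sigma$, $1/\sigma$, $\mu$ locally bounded, pathwise uniqueness up to explosion is therefore decided by applying our results on each bounded interval. Changing the coefficients on a Lebesgue-null set has no effect, since $X$ spends no time there before $\tau$.
\end{remark}

\subsection{Notation}
Put $\Delta:=\{(x,y):0<x<y<1\}$ and
$$\nu(x,y):=(\sigma(x),\sigma(y))^T .$$
This is the direction in which the noise moves a pair of solutions driven by the same Brownian motion. Let $H^1_c(\Delta)$ denote the functions in the Sobolev space $H^1(\Delta)$ that vanish outside a compact subset of $I^2$. Such a function need not vanish on the diagonal, where its values are understood as a trace. The letter $K$ denotes a non-degenerate compact subinterval of $I$. Matrices carry the Euclidean norm.

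\section{The capacity criterion}
\label{sec:results}

\subsection{A necessary and sufficient condition}

\begin{defin}
A vector field $\xi=(P,R)^T$ is \emph{admissible for $K$} if $P,R\in H^1_c(\Delta)$ and $(P-R)(x,x)\ge1_K(x)$ for almost every $x\in I$. Writing $D\xi$ for its Jacobian matrix, set
\begin{equation}\label{eq:energy}
\En^\sigma(\xi):=\int_\Delta\Big(|D\xi\,\nu|^2+|\nu^TD\xi|^2+|\nu^TD\xi\,\nu|\,|D\xi|\Big)dx\,dy,
\end{equation}
and let $\Cp^\sigma(K)$ be the infimum of $\En^\sigma(\xi)$ over the fields admissible for $K$.
\end{defin}

\begin{thm}\label{thm:1}
Under Assumption~{\rm(As1)}, the following are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item equation~\eqref{eq:sde} is strong from some $x\in I$;
\item equation~\eqref{eq:sde} is strong;
\item $\Cp^\sigma(K)=0$ for every $K$.
\end{enumerate}
In particular, strong solvability does not depend on $\mu$.
\end{thm}

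\begin{remark}
Let $M_{ij}$ be the entries of $D\xi$ in an orthonormal basis whose first vector is $\nu/|\nu|$. The integrand in~\eqref{eq:energy} is comparable to
$$M_{11}^2+M_{12}^2+M_{21}^2+|M_{11}M_{22}|.$$
Thus $\En^\sigma$ is essentially the Dirichlet integral with $M_{22}^2$ replaced by $|M_{11}M_{22}|$.
\end{remark}

\subsection{Explicit sufficient conditions}
For a bounded Borel weight $q\ge0$ on $\Delta$ define
$$\cp_q(K):=\inf\Big\{\int_\Delta\big((v_x+v_y)^2+q^2|\nabla v|^2\big):\ v\in H_c^1(\Delta),\ v(x,x)\ge1_K(x)\Big\}.$$
Put
$$q_0(x,y):=|\sigma(x)-\sigma(y)|,\qquad \omega_2(h)^2:=\int_0^{1-h}|\sigma(x+h)-\sigma(x)|^2dx .$$

\begin{thm}\label{thm:2}
Under Assumption~{\rm(As1)}, equation~\eqref{eq:sde} is strong if $\cp_{q_0}(K)=0$ for every $K$. This is the case whenever
\begin{equation}\label{eq:test}
\int_0^\eta\frac{dh}{\omega_2(h)^2}=\infty\qquad\text{for every }\eta\in(0,1).
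\end{equation}
\end{thm}

\begin{remark}
\begin{enumerate}
\item If $|\sigma(x+h)-\sigma(x)|\le g(x)\omega(h)$ with $g\in L^2(I)$, then $\omega_2=O(\omega)$. If $\sigma\in H^{1/2}(I)$, or if $|\sigma(x)-\sigma(y)|^2\le|F(x)-F(y)|$ with $F$ bounded and increasing, then $\omega_2(h)^2=O(h)$. Hence~\eqref{eq:test} contains the conditions recalled in the introduction. It holds throughout the Besov space $B^{1/2}_{2,\infty}$.
\item Let $(x_n)_{n\geq1}$ be dense in $I$, let $O:=\bigcup_n(x_n-4^{-n},x_n+4^{-n})$ and take $\sigma:=1+1_O$. The volatility equals $1$ on a nowhere dense set of positive measure and $2$ elsewhere. No version of it is continuous or of bounded quadratic variation. Nevertheless
$$\omega_2(h)^2\le\sum_n2\min(h,2\cdot4^{-n})=O(h\log(1/h)),$$
so the equation is strong.
\end{enumerate}
\end{remark}

\subsection{When the explicit conditions are necessary}
Write $\osc(\sigma;U):=\sup_U\sigma-\inf_U\sigma$ and $q_1(x,y):=\osc(\sigma;[x,y])$. The next assumption says that $\sigma$ is rough at all places and scales. The degree of roughness may vary with both.
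\begin{description}
\item[(As2)] $\sigma$ is not constant, and there are constants $0<\gamma_1\le\gamma_2<1$ and $C_0$ such that, for all non-degenerate intervals $U\subset U'\subset I$,
$$C_0^{-1}\Big(\frac{|U|}{|U'|}\Big)^{\gamma_2}\le\frac{\osc(\sigma;U)}{\osc(\sigma;U')}\le C_0\Big(\frac{|U|}{|U'|}\Big)^{\gamma_1}.$$
\end{description}

\begin{thm}\label{thm:3}
Let $\omega:(0,1]\to(0,\infty)$ be non-decreasing.
\begin{enumerate}[label=\rm(\alph*)]
\item Under Assumptions~{\rm(As1)} and~{\rm(As2)}, equation~\eqref{eq:sde} is strong if and only if $\cp_{q_0}(K)=0$ for every $K$. The same holds with $q_1$ in place of $q_0$.
\item Suppose in addition that $\osc(\sigma;U)/\omega(|U|)$ lies between two positive constants for all non-degenerate intervals $U\subset I$. Then~\eqref{eq:sde} is strong if and only if $\int_0^1\omega(h)^{-2}dh=\infty$.
\item Whenever $\int_0^1\omega(h)^{-2}dh<\infty$, there is a continuous $\sigma:[0,1]\to[1,2]$ with $|\sigma(x)-\sigma(y)|\le\omega(|x-y|)$ for $x\ne y$, such that~\eqref{eq:sde} is not strong from any $x\in I$, for any bounded Borel $\mu$.
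\end{enumerate}
\end{thm}

Theorems~\ref{thm:2} and~\ref{thm:3}(c) show that, for each $p\in[2,\infty]$, a bound $\omega$ on the $L^p$ modulus of continuity guarantees a strong solution under (As1) if and only if $\int_0^1\omega^{-2}=\infty$. We do not claim that part~(a) holds without (As2). Lemma~\ref{lem:beta} below gives an explicit necessary condition that requires only (As1).

\section{Application to controlled diffusions}
\label{sec:control}

Let $A$ be a compact metric space of actions. In this section the coefficients depend on the action, and we make the following assumption.
\begin{description}
\item[(As3)] $\sigma,\mu,\alpha,f:[0,1]\times A\to\R$ are continuous, and Lipschitz in $x$ uniformly in $a$. Moreover $\sigma>0$ and $\alpha\ge0$.
\end{description}
A \emph{control} is a progressively measurable $A$-valued process $\Pi$ on some filtered probability space, together with a solution of
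$$dX_t=\mu(X_t,\Pi_t)dt+\sigma(X_t,\Pi_t)dW_t,\qquad X_0=x,$$
stopped at the exit time $\tau$ from $I$. It is \emph{strong} if $X$ and $\Pi$ are adapted to the augmented filtration of $W$. Given parameters $(g(0),g(1),\kappa)\in\R^3$, we maximise over all controls the payoff
$$\E\Big[\int_0^\tau e^{-\int_0^t\alpha(X_s,\Pi_s)ds}\big(f(X_t,\Pi_t)+\kappa\big)dt+e^{-\int_0^\tau\alpha(X_s,\Pi_s)ds}g(X_\tau)\Big].$$
Every Borel map $\pi:[0,1]\to A$ defines a Markov policy $\Pi=\pi(X)$. Theorem~\ref{thm:1}, applied to $x\mapsto\sigma(x,\pi(x))$, decides whether it is strong. For optimal policies more can be said.

\begin{thm}\label{thm:4}
\begin{enumerate}[label=\rm(\alph*)]
\item Under Assumption~{\rm(As3)}, an optimal Markov policy exists. For Lebesgue-almost every $(g(0),g(1),\kappa)\in\R^3$, every optimal Markov policy is strong from every starting point.
\item There is a problem with $A=[1,2]$, $\sigma(x,a)=a$, $\mu=\alpha=0$, $g=0$, $\kappa=0$ and $f\in C^\infty$ in which no strong control is optimal from any $x\in I$.
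\end{enumerate}
\end{thm}

\begin{remark}
Part~(a) makes no convexity assumption on the actions or the rewards. Its proof shows that the optimal volatility satisfies $\omega_2(h)^2=O(h)$ on average over the parameters. This gives no pointwise regularity, but it is enough for~\eqref{eq:test}.
\end{remark}

\section{Proofs}
\label{sec:proofs}

The letter $C$ denotes a constant that may change from line to line and never depends on the parameters $\delta$ and $\eps$ below. For $\delta\in(0,1)$ and a symmetric Borel function $\eps:I^2\to[\delta,1]$, put
$$\G_\eps:=\sigma(x)^2\partial_{xx}+2(1-\eps)\sigma(x)\sigma(y)\partial_{xy}+\sigma(y)^2\partial_{yy}.$$
This uniformly elliptic operator is twice the generator of a pair of driftless solutions whose Brownian motions have correlation $1-\eps$. For $2\times2$ matrices write
$$[M,N]:=\det(M+N)-\det M-\det N=M_{11}N_{22}+M_{22}N_{11}-M_{12}N_{21}-M_{21}N_{12}.$$
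The last expression is valid in any orthonormal basis.

\begin{lem}\label{lem:copula}
There is a symmetric function $c=c_\eps\in H^2(I^2)$ with the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item $\G_\eps c=0$ a.e., and $c(x,y)=\int_0^x\int_0^yw$ for a probability density $w$ on $I^2$ with uniform marginals.
\item With $N:=D^2c$ and $J:=-\det N$, we have $\int_{I^2}J\le1$ and
\begin{equation}\label{eq:J}
|N\nu|^2+\eps|N|^2+\eps^{-1}(\nu^TN\nu)^2\le CJ .
\end{equation}
\item The function $\psi(x):=c(x,x)$ is convex. If $\xi$ is admissible for $K$, then
$$\psi''(K^\circ)\le2\int_\Delta[D\xi,N],$$
where $K^\circ$ is the interior of $K$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\rho:=1-\eps$ and $r:=\sigma(x)/\sigma(y)$. For any solution of $\G_\eps c=0$, with $w:=c_{xy}$ and $s:=\frac12(rc_{xx}-r^{-1}c_{yy})$, we have
\begin{equation}\label{eq:algebra}
rc_{xx}=-\rho w+s,\qquad r^{-1}c_{yy}=-\rho w-s,\qquad J=(1-\rho^2)w^2+s^2\ge\eps w^2+s^2 .
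\end{equation}
Hence $|N|\le C(|w|+|s|)$, and
$$N\nu=\big(\sigma(y)(\eps w+s),\ \sigma(x)(\eps w-s)\big)^T,\qquad \nu^TN\nu=2\sigma(x)\sigma(y)\eps w .$$
This proves~\eqref{eq:J}.

Suppose first that $\sigma$ is smooth and constant near $0$ and near $1$, and that $\rho\in C_c^\infty(I^2)$. Extend the coefficients to the torus $(\R/2\Z)^2$, making $\sigma$ even and $\rho$ odd in each variable. The operator
$$\phi\mapsto(\sigma(x)^2\phi_x)_x+(\sigma(y)^2\phi_y)_y+2\rho\,\sigma(x)\sigma(y)\phi_{xy}$$
is smooth and uniformly elliptic. It therefore has a smooth positive invariant density $w$, unique up to a constant factor:
\begin{equation}\label{eq:FP}
(\sigma(x)^2w_x)_x+(\sigma(y)^2w_y)_y+2\big(\rho\,\sigma(x)\sigma(y)w\big)_{xy}=0 .
\end{equation}
By uniqueness, $w$ is symmetric and even in each variable. Normalise it by $\int_{I^2}w=1$. Integrating~\eqref{eq:FP} over a period in $y$ shows that the marginal $\bar w$ satisfies $(\sigma^2\bar w')'=0$. Being periodic, $\bar w$ is constant.

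Define $c:=\int_0^x\int_0^yw$. We have $w_x(0,\cdot)=w_y(\cdot,0)=0$, and $\rho$ vanishes on the axes. Integrating~\eqref{eq:FP} over $[0,x]\times[0,y]$ thus gives $\G_\eps c=0$.

On the sides $y=0$ and $y=1$ we have $c_x=0$ and $c_x=1$ respectively. On the sides $x=0$ and $x=1$ we have $c_y=0$ and $c_y=1$. Green's formula yields
$$\int_{I^2}\det N=\oint_{\partial I^2}c_x\,dc_y=-1 .$$

On the diagonal $r=1$ and, by symmetry, $s=0$. Hence $\psi''=2(c_{xx}+c_{xy})=2\eps w\ge0$. Moreover
$$[D\xi,N]=(Pc_{yy}-Rc_{xy})_x+(Rc_{xx}-Pc_{xy})_y ,$$
so the divergence theorem gives
$$\int_\Delta[D\xi,N]=\frac12\int_0^1(P-R)(x,x)\,\psi''(x)\,dx\ge\frac12\psi''(K).$$
This proves the lemma in the smooth case.

In general, choose $\sigma_n\to\sigma$ and symmetric $\rho_n\to\rho$ a.e., of the above kind, with $\Lambda^{-1}\le\sigma_n\le\Lambda$ and $0\le\rho_n\le1-\delta$. By~\eqref{eq:J}, the corresponding functions satisfy $\delta\int|D^2c_n|^2\le C$. A subsequence converges to some $c$, weakly in $H^2$ and uniformly. Property~(a) passes to the limit. The functions $(1-\rho_n^2)^{1/2}w_n$ and $s_n$ converge weakly in $L^2$ to $(1-\rho^2)^{1/2}w$ and $s$, so $\int J\le1$. Finally, $\psi$ is convex and $\psi''(K^\circ)\le\liminf_n\psi_n''(K^\circ)$, which gives~(c).
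\end{proof}

By~(a), $0\le c_x,c_y\le1$, and $c(x,y)=xy$ on $\partial I^2$. We write $c_\delta$ and $\psi_\delta$ when $\eps\equiv\delta$.

\begin{lem}\label{lem:prob}
We have $c_\eps\le c_\delta$. As $\delta\downarrow0$, the function $x-\psi_\delta(x)$ decreases to a limit $\Gamma(x)\geq 0$, which vanishes either everywhere or nowhere in $I$. If $\mu=0$, then~\eqref{eq:sde} is strong from $x$ if and only if $\Gamma(x)=0$.
\end{lem}

\begin{proof}
We have
$$\G_\eps(c_\eps-c_\delta)=2(\eps-\delta)\sigma(x)\sigma(y)\,\partial_{xy}c_\delta\ge0,$$
and $c_\eps-c_\delta$ vanishes on $\partial I^2$. Aleksandrov's maximum principle applies to $H^2$ subsolutions in the plane~\cite[Thm~9.1]{GT} and gives $c_\eps\le c_\delta$.

Let $\mu=0$. Then $X$ is a bounded martingale with $X_\infty\in\{0,1\}$. Put $F(W):=\E[X_\infty\mid W]$. Take Brownian motions $W,W'$ with constant correlation $1-\delta$. Given $(W,W')$, sample $X$ and $X'$ independently from the conditional law of the solution given its driving path, evaluated at $W$ and $W'$ respectively. The conditional law of the solution up to time $t$ depends only on the driving path up to time $t$. Hence, as in~\cite[Sec.~5.3.D]{KS}, $(W,W')$ is a correlated Brownian motion in the joint filtration and both equations hold there.

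Let $T$ be the exit time of $(X,X')$ from $I^2$. The pair is uniformly elliptic up to $T$, so Krylov's estimate~\cite[Sec.~2.2]{Krylov} gives
$$\E\int_0^T|\phi(X_t,X'_t)|dt\le C_\delta\|\phi\|_{L^2(I^2)}.$$
Approximating $c_\delta$ in $H^2$ by smooth functions, we may therefore apply It\^o's formula:
$$\psi_\delta(x)=\E\, c_\delta(X_T,X'_T)=\E[X_TX'_T]=\E[X_\infty X'_\infty]=\E[F(W)F(W')].$$
The third equality holds because one of the two martingales is constant after $T$.

If $F=\sum_nF_n$ is the Wiener chaos decomposition, the right-hand side equals $\sum_n(1-\delta)^n\E F_n^2$, which increases to $\E F^2$. Since $\E F=x$, we obtain $\Gamma(x)=\E[F(1-F)]$. This vanishes exactly when $X_\infty=F(W)$ a.s. In that case $X_t=\E[F(W)\mid\F_t]$ is adapted to $W$, and the converse is clear. Finally, $\Gamma$ is concave and non-negative, so it vanishes everywhere or nowhere in $I$.
\end{proof}

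\subsection{Proof of Theorem~\ref{thm:1}}

\begin{lem}\label{lem:suff}
If $\Cp^\sigma(K)=0$ for every $K$, then $\Gamma\equiv0$.
\end{lem}

\begin{proof}
Let $K=[\eta,1-\eta]$, let $\xi$ be admissible for $K$ and put $M:=D\xi$. At each point use an orthonormal basis with first vector $\nu/|\nu|$. On $\Delta$ choose
$$\eps:=\max\{\delta,\ |M_{11}|/|M|\}\qquad(\text{with }0/0:=0),$$
extend $\eps$ symmetrically, and let $c=c_\eps$. By~\eqref{eq:J},
$$\big|[M,N]\big|\le C\sqrt J\,\Big(\eps^{-1/2}|M_{11}|+\eps^{1/2}|M_{22}|+|M_{12}|+|M_{21}|\Big).$$
Our choice of $\eps$ gives $\eps^{-1}M_{11}^2\le|M_{11}||M|$ and $\eps M_{22}^2\le|M_{11}||M|+\delta|M|^2$. Lemma~\ref{lem:copula} and the Cauchy--Schwarz inequality yield
$$\psi''(K^\circ)\le C\big(\En^\sigma(\xi)+\delta\|M\|_{L^2}^2\big)^{1/2},$$
where $C$ depends only on $\Lambda$.

Since $0\le\psi'\le2$, the measure $\psi''$ has total mass at most $2$. Also $\psi(0)=0$ and $\psi(1)=1$. By Lemma~\ref{lem:prob},
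$$\Gamma(x)\le x-\psi_\delta(x)\le x-\psi(x)=\int_I(x\wedge y)(1-x\vee y)\,\psi''(dy)\le\psi''(K^\circ)+2\eta .$$
Let $\delta\to0$ and take the infimum over $\xi$. This gives $\Gamma(x)\le C\Cp^\sigma(K)^{1/2}+2\eta$, and $\eta$ is arbitrary.
\end{proof}

Call $S$ a \emph{change of scale} if it is an increasing bijection of $[0,1]$ whose derivative is Lipschitz and strictly positive. Put $\sigma^S:=(S'\sigma)\circ S^{-1}$.

\begin{lem}\label{lem:nec}
Suppose that $\Gamma\equiv0$. For each $K$ there are admissible fields $\xi=\xi_\delta=(P,R)^T$ such that
$$\En^\sigma(\xi)+\|\xi\|_{L^2}+\|(P_y)^+\|_{L^2}\to0\qquad\text{as }\delta\to0,$$
and $P(x,x)\ge\frac141_K(x)$ for small $\delta$. Moreover, $\Cp^{\sigma^S}(S(K))=0$ for every change of scale $S$.
\end{lem}

\begin{proof}
Let $c=c_\delta$. All limits are taken as $\delta\to0$. Fix $\chi\in C_c^\infty(I^2)$ with $0\le\chi\le1$ and $\chi=1$ on $K^2$. On $\Delta$ put $u:=x-c$.

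\emph{Step 1: first derivatives.}
Since $\psi_\delta(x\wedge y)\le c(x,y)\le x\wedge y$, we have $c\to x\wedge y$. Thus $w\,dx\,dy$ converges weakly to the uniform law on the diagonal. Consequently
\begin{equation}\label{eq:lusin}
\int_{I^2}|\phi(x)-\phi(y)|\,w\to0\qquad\text{for every }\phi\in L^1(I).
\end{equation}
Indeed, this is clear for continuous $\phi$ on $[0,1]$, and it extends to $L^1$ because the marginals of $w$ are uniform. The functions $u_x=\int_y^1w(x,t)dt$ and $-u_y=\int_0^xw(t,y)dt$ take values in $[0,1]$, and each has integral $\int_\Delta(y-x)w$ over $\Delta$. Hence $\nabla u\to0$ in $L^2(\Delta)$. By symmetry, $\nabla c\to\nabla(x\wedge y)$ in $L^2(I^2)$.

\emph{Step 2: the determinant.}
For $c\in H^2$ the identity
$$\det D^2c=(c_xc_y)_{xy}-\tfrac12(c_y^2)_{xx}-\tfrac12(c_x^2)_{yy}$$
holds in the sense of distributions, and its right-hand side is continuous under $H^1$ convergence. That side vanishes at $x\wedge y$, which is an $H^1$ limit of smooth functions of the form $x+\phi(y-x)$. Therefore
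\begin{equation}\label{eq:Jzero}
\int_{I^2}\chi^2J\to0 .
\end{equation}
In particular $\chi s\to0$ in $L^2$.

\emph{Step 3: the mixed terms.}
For a bounded Borel function $\phi$ let $\ell_\phi:=\phi(x)u_x+\phi(y)u_y$. We claim that
\begin{equation}\label{eq:mixed}
\int_\Delta\chi\,|N|\,|\ell_\phi|\to0 .
\end{equation}
Put $p:=1-c_x-c_y$ on $I^2$, so that $p\to0$ in $L^2$. We have $|N|\le C(w+|s|)$ and $|\ell_\phi|\le|\phi(x)-\phi(y)|+\|\phi\|_\infty|p|$. By~\eqref{eq:lusin} and Step~2, it suffices to show that $\int\chi|p|w\to0$. From~\eqref{eq:algebra},
$$|p_y|=|(1-\rho r)w-rs|\le C\big(|\sigma(x)-\sigma(y)|w+\delta w+|s|\big).$$
Using the uniform marginal once more,
$$\int_{I^2}\chi|p|w\le\int_0^1\sup_y|\chi p|\,dx\le\int_{I^2}|(\chi p)_y|\to0 .$$

\emph{Step 4: the fields.}
Define $\xi:=\chi\nabla u$. On the diagonal $c_x=c_y=\psi'_\delta/2$. Hence $P-R=\chi$ there, and $\xi$ is admissible. Also $P=\chi(1-\psi_\delta'/2)\ge0$ there. By convexity $\psi'_\delta\to1$ uniformly on $K$, which gives the lower bound on $P$. Step~1 shows that $\|\xi\|_{L^2}\to0$. Since $P_y=-\chi w+\chi_yu_x$, it also shows that $\|(P_y)^+\|_{L^2}\to0$.

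Let $S$ be a change of scale, $\Theta:=\diag(S'(x),S'(y))$ and $k:=S''/S'$. Define $\tilde\xi(S(x),S(y)):=\Theta^{-1}\xi(x,y)$. A fixed multiple of $\tilde\xi$ is admissible for $S(K)$. At corresponding points, the direction field of $\sigma^S$ is $\Theta\nu$, and
$$D\tilde\xi=\Theta^{-1}(-\chi N+B)\Theta^{-1},\qquad B:=\nabla u\,\nabla\chi^T-\chi\diag\big(k(x)u_x,k(y)u_y\big).$$
Here $|B|\le C|\nabla u|$ and $|\nu^TB\nu|\le C(|\ell_\sigma|+|\ell_{\sigma^2k}|)$. By~\eqref{eq:J}, $|N\nu|^2+|\nu^TN\nu||N|\le CJ$. It follows that
$$\En^{\sigma^S}(\tilde\xi)\le C\int_\Delta\Big(\chi^2J+|\nabla u|^2+\chi|N|\big(|\ell_\sigma|+|\ell_{\sigma^2k}|\big)\Big),$$
which tends to zero by Steps~1--3. Taking $S$ to be the identity gives $\En^\sigma(\xi)\to0$.
\end{proof}

Lemmas~\ref{lem:prob}--\ref{lem:nec} prove Theorem~\ref{thm:1} for $\mu=0$. They also show that~(iii) for $\sigma$ implies~(iii) for $\sigma^S$. The converse follows by using the change of scale $S^{-1}$. For general $\mu$ we remove the drift as in~\cite{Zvonkin}. Take $S'(x)$ proportional to $\exp(-2\int_0^x\mu/\sigma^2)$. Then $S(X)$ solves the driftless equation with coefficient $\sigma^S$ and the same $W$, and the theorem follows.\hfill$\square$

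\subsection{Proof of Theorem~\ref{thm:2}}
Let $v$ be a competitor for $\cp_{q_0}(K)$. The field $\xi=(v,-v)^T$ is admissible, and its energy density equals
$$2(\nu\cdot\nabla v)^2+q_0^2|\nabla v|^2+\sqrt2\,q_0\,|\nu\cdot\nabla v|\,|\nabla v| .$$
Since
\begin{equation}\label{eq:direction}
\nu\cdot\nabla v=\sigma(x)(v_x+v_y)+(\sigma(y)-\sigma(x))v_y,
\end{equation}
we get $\Cp^\sigma(K)\le C\cp_{q_0}(K)$. The first assertion now follows from Theorem~\ref{thm:1}.

Assume~\eqref{eq:test}. Fix $\chi\in C_c^\infty(I)$ with $\chi\ge1_K$. For small $\eta,\lambda>0$ let $\phi$ decrease from $\phi(0)=1$ to $\phi(\eta)=0$, with $\phi'$ proportional to $(\omega_2^2+\lambda)^{-1}$, and let $\phi=0$ beyond $\eta$. The function $v(x,y)=\chi(x)\phi(y-x)$ gives
$$\cp_{q_0}(K)\le C\eta+C\int_0^\eta\phi'(h)^2\omega_2(h)^2dh\le C\eta+C\Big(\int_0^\eta\frac{dh}{\omega_2(h)^2+\lambda}\Big)^{-1}.$$
Let $\lambda\to0$ and then $\eta\to0$.\hfill$\square$

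\subsection{Proof of Theorem~\ref{thm:3}}
Extend $\sigma$ by $1$ outside $I$. Put $Z(x):=\int_0^x1/\sigma$ and $m:=(1/\sigma)\circ Z^{-1}$. On the half-plane $\{x<y\}$ use the bi-Lipschitz coordinates
$$z=Z(x),\qquad h=Z(y)-Z(x).$$
In these coordinates
$$\partial_z=\nu\cdot\nabla,\qquad \partial_y=m(z+h)\partial_h,\qquad \partial_x=m(z)(\partial_z-\partial_h).$$
Let $m_j(z,h)$ be the mean of $m$ over $U_j:=[z+jh,z+(j+1)h]$. For $L\ge1$ define
$$\beta:=m_0m_2-m_1^2,\qquad \beta_L(z,h):=\max_{|z'-z|\le Lh}\ \min_{1\le k\le1+1/L}|\beta(z',kh)| .$$

\begin{lem}\label{lem:beta}
Assume~{\rm(As1)} and that~\eqref{eq:sde} is strong. For each $K$ and $L$ there are functions $v\in H^1(\R\times(0,\infty))$ with $v(\cdot,0)\ge1_{Z(K)}$ for which
$$\iint\big(v^2+v_z^2+\beta_L^2v_h^2\big)dz\,dh$$
is arbitrarily small.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:1} and Lemma~\ref{lem:suff}, $\Gamma\equiv0$. Take the fields of Lemma~\ref{lem:nec}, extended by zero to the half-plane. Since $|P_y-R_x||\nu|=|(D\xi-D\xi^T)\nu|$, the function
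$$e:=|P_z|+|R_z|+|m(z+h)P_h+m(z)R_h|+(P_h)^+$$
tends to zero in $L^2$. Put $F(z,h):=h^{-1}\int_z^{z+2h}e(t,h)dt$. The oscillations of $P(\cdot,h)$ and $R(\cdot,h)$ on $U_0\cup U_1$ are at most $hF$.

For $j=0,1$ define the weighted means
$$R_j:=\frac1{hm_j}\int_{U_j}m(t)R(t,h)dt,\qquad P_j:=\frac1{hm_{j+1}}\int_{U_{j+1}}m(t)P(t-h,h)dt .$$
When such a mean is differentiated in $z$ or $h$, each moving endpoint contributes $O(1/h)$ times the difference between the value at that endpoint and the mean. These contributions are $O(F)$, and no derivative falls on $m$. Thus, almost everywhere,
\begin{align*}
m_j\,\partial_hR_j&=\frac1h\int_{U_j}m(t)R_h(t,h)dt+O(F),\\
m_{j+1}\,\partial_hP_j&=\frac1h\int_{U_j}m(t+h)P_h(t,h)dt+O(F),
\end{align*}
and
\begin{equation}\label{eq:means}
m_{j+1}\partial_hP_j+m_j\partial_hR_j=O(F),\qquad|\partial_zP_0|\le CF,\qquad\partial_hP_0\le CF .
\end{equation}
Multiply the first relation for $j=1$ by $m_0$, and subtract $m_1$ times the relation for $j=0$. Both $P_1-P_0$ and $R_1-R_0$ are $O(hF)$, while $\partial_hm_j=O(1/h)$. We obtain
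\begin{equation}\label{eq:beta}
\beta\,\partial_hP_0=-\partial_hE+O(F),
\end{equation}
where $E:=m_0m_2(P_1-P_0)+m_0m_1(R_1-R_0)=O(hF)$.

Let $\varphi$ be a smooth probability density supported in $[1,1+1/L]$, and set
$$v(z,h):=4\int P_0(z,kh)\varphi(k)dk,\qquad\bar F(z,h):=\int_1^2F(z,kh)dk .$$
Constants may now depend on $L$. Since $hv_h=-4\int P_0(z,kh)(k\varphi)'dk$, the function $v_h$ is continuous for $h>0$, and~\eqref{eq:means} gives
\begin{equation}\label{eq:vz}
|v_z|+h|v_{zh}|\le C\bar F .
\end{equation}
Integrating~\eqref{eq:beta} by parts against $\varphi$ yields
$$\Big|\int(\beta\,\partial_hP_0)(z,kh)\varphi(k)dk\Big|\le C\bar F .$$
The function $\beta$ is bounded and continuous. If $k\mapsto\beta(z,kh)$ has no zero in $[1,1+1/L]$, it has constant sign there. By~\eqref{eq:means}, $|\partial_hP_0|\le-\partial_hP_0+CF$. Hence in all cases
\begin{equation}\label{eq:vh}
\min_{1\le k\le1+1/L}|\beta(z,kh)|\;|v_h(z,h)|\le C\bar F(z,h).
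\end{equation}
By continuity this holds at every point.

Apply~\eqref{eq:vh} at $z'$ with $|z'-z|\le Lh$, and use~\eqref{eq:vz} to compare $v_h(z',h)$ with $v_h(z,h)$. The result is
$$\big(|v_z|+\beta_L|v_h|\big)(z,h)\le\frac C{h^2}\int_h^{2h}\int_{|t-z|\le(L+4)h}e(t,h')\,dt\,dh' .$$
By Jensen's inequality and Fubini's theorem, the right-hand side has $L^2$ norm at most $C\|e\|_{L^2}$. The same averaging estimates show that the linear map $P\mapsto v$ is bounded on $L^2$ and on $H^1$. For smooth $P$ it gives $v(\cdot,0)=4P(\cdot,0)$, and by density this holds for all $P\in H^1$. The assertion now follows from Lemma~\ref{lem:nec}.
\end{proof}

\noindent\emph{Part (a).}
Assumption (As2) also holds for $m$ on $Z(I)$, with a different constant $C_0$. Let $K'\subset Z(I)$ be compact. We claim that, for some $L$,
\begin{equation}\label{eq:rough}
\beta_L(z,h)\ge L^{-1}\osc(m;[z,z+h])\qquad\text{for all }z\in K',\ 0<h\le1/L .
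\end{equation}
Otherwise, take $(z_n,h_n)$ violating~\eqref{eq:rough} with $L=n$. Put
$$\Omega_n:=\osc(m;[z_n,z_n+h_n]),\qquad \phi_n(t):=\frac{m(z_n+h_nt)-m(z_n)}{\Omega_n}.$$
By (As2), $\Omega_n\to0$ and the functions $\phi_n$ are eventually uniformly H\"older on each compact set. A subsequence converges locally uniformly to a function $\phi$ with
\begin{equation}\label{eq:growth}
C^{-1}T^{\gamma_1}\le\osc(\phi;[-T,T])\le CT^{\gamma_2},\qquad T\ge1 .
\end{equation}
We may also assume that $m(z_n)\to m_*>0$.

Let $\bar\phi(t):=\int_t^{t+1}\phi$. For each $t\in\R$ and all large $n$ there is $k_n\in[1,1+1/n]$ with $|\beta(z_n+h_nt,k_nh_n)|<\Omega_n/n$. Expanding $m_0m_2-m_1^2$ about $m(z_n)$, we find
$$0=\lim_n\Omega_n^{-1}\beta(z_n+h_nt,k_nh_n)=m_*\big(\bar\phi(t)-2\bar\phi(t+1)+\bar\phi(t+2)\big).$$
So $\bar\phi$ is affine along each progression $t+\Z$. It grows sublinearly by~\eqref{eq:growth}, and is therefore $1$-periodic. Its derivative $\phi(t+1)-\phi(t)$ is then $1$-periodic, and the same argument shows that $\phi$ is $1$-periodic. This contradicts the lower bound in~\eqref{eq:growth} and proves~\eqref{eq:rough}.

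Suppose that~\eqref{eq:sde} is strong, and let $K'$ be a compact neighbourhood of $Z(K)$ in $Z(I)$. Multiply the functions of Lemma~\ref{lem:beta} by a fixed non-negative cut-off, equal to $1$ on $Z(K)\times\{0\}$ and supported in a small neighbourhood of this set. There $q_0\le q_1\le C\beta_L$ by~\eqref{eq:rough}. Together with~\eqref{eq:direction}, this gives $\cp_{q_0}(K)\le\cp_{q_1}(K)=0$. The converse is Theorem~\ref{thm:2}.

\smallskip\noindent\emph{Part (b).}
If the integral diverges, Theorem~\ref{thm:2} applies. Suppose that it converges. Every competitor $v$ satisfies, for almost every $x\in K$,
$$1\le v(x,x)^2\le\int_0^1\frac{dh}{\omega(h)^2}\cdot\int_x^1\omega(y-x)^2v_y(x,y)^2dy .$$
Integrating over $K$ gives $\cp_{q_1}(K)>0$, and part~(a) applies.

\smallskip\noindent\emph{Part (c).}
Let $b:=256$ and $r_n:=b^{-n}\omega(b^{-n})^{-2}$ for $n\ge0$. By monotonicity of $\omega$, $\sum r_n<\infty$. Set
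$$\tilde r_n:=\sum_{j\geq0}r_jb^{-|n-j|/2},\qquad a_n:=(b^{-n}/\tilde r_n)^{1/2}.$$
Then
$$a_n\le\omega(b^{-n}),\qquad b^{-3/4}\le a_{n+1}/a_n\le b^{-1/4},\qquad\sum_nb^{-n}a_n^{-2}<\infty .$$
Define the Takagi-type function $\theta(x):=\sum_na_n\operatorname{dist}(b^nx,\Z)$.

On an interval of length at most $b^{-n}$, the oscillation of $\theta$ is at most $\sum_{j\le n}a_jb^{j-n}+\sum_{j>n}a_j\le Ca_n$. A closed interval of length $b^{-n}$ contains a half-period of the $n$-th term, over which that term changes by $a_n/2$. Over this half-period the other terms change by at most
$$\frac12\sum_{j<n}a_jb^{j-n}+\frac12\sum_{j>n}a_j\le a_n\sum_{i\ge1}4^{-i}=\frac{a_n}3 .$$
Hence $\osc(\theta;U)$ is comparable to $\tilde\omega(|U|)$, where $\tilde\omega:=a_{n+1}$ on $(b^{-n-1},b^{-n}]$. We have $\tilde\omega\le\omega$ and $\int_0^1\tilde\omega^{-2}<\infty$.

For small $\lambda>0$, the function $\sigma:=1+\lambda\theta$ takes values in $[1,2]$, has modulus at most $\omega$, and satisfies (As2) with $\gamma_1=1/4$ and $\gamma_2=3/4$. Part~(b), applied with $\tilde\omega$, and Theorem~\ref{thm:1} complete the proof.\hfill$\square$

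\subsection{Proof of Theorem~\ref{thm:4}}
\emph{Part (a).}
As in~\cite[Sec.~3]{JMS}, we divide the Bellman equation by the variance. For $p\in\R^3$ put
$$\Ham(x,p):=\max_{a\in A}\frac{2\big(-\alpha(x,a)p_1+\mu(x,a)p_2+p_3+f(x,a)\big)}{\sigma(x,a)^2}.$$
This function is convex and uniformly Lipschitz in $p$, and non-increasing in $p_1$. It is Lipschitz in $x$, locally uniformly in $p$. The Bellman equation is
\begin{equation}\label{eq:HJB}
V''+\Ham(x,(V,V',\kappa))=0,\qquad V(0)=g(0),\quad V(1)=g(1).
\end{equation}
Let $\Phi_x(p):=(V(x),V'(x),\kappa)$, where $V$ solves the differential equation with $(V(0),V'(0),\kappa)=p$. The maps $\Phi_x$, $x\in[0,1]$, are uniformly bi-Lipschitz, and $|\Phi_{x+h}(p)-\Phi_x(p)|\le Ch$ for $p$ in a bounded set.

The Lipschitz map $p\mapsto(V(0),V(1),\kappa)$ is onto $\R^3$. To see this, let $Y$ be the difference of two solutions with the same $V(0)$ and $\kappa$, with $Y'(0)>0$. It solves $Y''=b_1Y'+b_0Y$ with bounded coefficients and $b_0\ge0$. Hence $Y(1)\ge C^{-1}Y'(0)$, and $V(1)$ covers $\R$ as $V'(0)$ varies. Lipschitz maps of $\R^3$ preserve null sets, so it suffices to prove the assertion for almost every $p$.

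By It\^o's formula, the solution of~\eqref{eq:HJB} dominates every payoff. Equality holds exactly when $\Pi_t$ attains the maximum in $\Ham(X_t,\Phi_{X_t}(p))$ for almost every $t<\tau$, almost surely. The Green function of a Markov policy is positive on $I^2$. Thus $\pi$ is optimal if and only if $\pi(x)$ attains the maximum in $\Ham(x,\Phi_x(p))$ for almost every $x$. Such a policy exists by measurable selection.

Let $k(x,p)$ be the right derivative of $\Ham$ in $p_3$. It lies between two positive constants. Wherever $\Ham(x,\cdot)$ is differentiable, every maximiser $a$ satisfies $2/\sigma(x,a)^2=k(x,\cdot)$. By Fubini's theorem, for almost every $p$, every optimal Markov policy has volatility
$$\sigma_p(x):=\big(2/k(x,\Phi_x(p))\big)^{1/2}\qquad\text{for almost every }x .$$
We claim that, for each ball $B\subset\R^3$,
\begin{equation}\label{eq:average}
\int_B\big|k(x+h,\Phi_{x+h}(p))-k(x,\Phi_x(p))\big|^2dp\le Ch .
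\end{equation}
The Hessian of $\Ham(x,\cdot)$ is a measure whose mass on bounded sets is bounded uniformly in $x$. We use this twice.

First, $Q:=\Ham(x+h,\cdot)-\Ham(x,\cdot)$ is uniformly Lipschitz and is $O(h)$ on bounded sets. For $\chi\in C_c^\infty(\R^3)$, integration by parts gives
$$\int\chi|\nabla Q|^2=-\int Q\,\nabla\chi\cdot\nabla Q-\int\chi Q\,d(\operatorname{tr}D^2Q)\le Ch .$$
After the change of variable $\Phi_{x+h}$, this reduces~\eqref{eq:average} to the same estimate with $k(x+h,\cdot)$ replaced by $k_0:=k(x,\cdot)$.

Second, $k_0$ has locally bounded variation, uniformly in $x$. Let $k_h$ be its mollification at scale $h$. Then $\int_B|k_0-k_h|(\Phi_{x'}(p))dp\le Ch$ for every $x'$. Moreover, if $B_p$ is the ball of radius $Ch$ about $\Phi_x(p)$,
$$|k_h(\Phi_{x+h}(p))-k_h(\Phi_x(p))|\le Ch^{-2}\,|Dk_0|(B_p).$$
The right-hand side has integral $O(h)$ over $B$. Since $k_0$ is bounded, \eqref{eq:average} follows.

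Let $\omega_{2,p}$ be the $L^2$ modulus of $\sigma_p$. By~\eqref{eq:average}, $\int_B\omega_{2,p}(h)^2dp\le Ch$. For $0<\delta<\eta<1$, the Cauchy--Schwarz inequality gives
$$\int_B\Big(\int_0^\eta\frac{dh}{\omega_{2,p}(h)^2}\Big)^{-1}dp\le\frac1{\log^2(\eta/\delta)}\int_B\int_\delta^\eta\frac{\omega_{2,p}(h)^2}{h^2}dh\,dp\le\frac C{\log(\eta/\delta)} .$$
Let $\delta\to0$, and let $\eta$ run through a sequence tending to zero. We conclude that $\sigma_p$ satisfies~\eqref{eq:test} for almost every $p$. The drift of a Markov policy is bounded and Borel, so Theorem~\ref{thm:2} applies.

\smallskip\noindent\emph{Part (b).}
Let $\sigma_*:[0,1]\to[1,2]$ be given by Theorem~\ref{thm:3}(c). Its graph is closed, so there is a smooth $f\le0$ on $\R^2$ that vanishes exactly on this graph. The policy $\pi=\sigma_*$ has payoff $0$ and is optimal. Any optimal control must satisfy $\Pi_t=\sigma_*(X_t)$ for almost every $t<\tau$. Its state process then solves~\eqref{eq:sde} with volatility $\sigma_*$ and no drift, and is not adapted to $W$.\hfill$\square$

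\end{document}
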